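# Exact extrema for Gaussian MAC and sparse regression: Gordon's inequality without convexity

Claude

*Autonomous unpublished manuscript*

**Abstract**—We determine to first order the minimum of $|Gx|$ over an arbitrary set of unit vectors, where $G$ is Gaussian and the dimension, or the log-cardinality of the set, is at most proportional to the number of rows. Gordon's inequality gives this value for convex sets. For non-convex sets, Zadik, Polyanskiy and Thrampoulidis improved it by combining it with a Chernoff bound. We show that a hierarchy of nested Chernoff bounds, containing both Gordon's inequality and the union bound, is exact for every set once the set is cut into a bounded number of pieces. Sets with a transitive symmetry group need no cutting.

As applications, we obtain single-letter characterizations of the maximum-likelihood decoder for the many-user Gaussian multiple-access channel and for binary sparse regression, at every signal-to-noise ratio.

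## I. INTRODUCTION

Let $G$ be an $n\times N$ matrix with i.i.d. $\mathcal N(0,1)$ entries and let $S$ be a set of unit vectors. Our subject is
$$V(S)\triangleq\frac1n\min_{x\in S}|Gx|^2. \tag{1}$$
The maximum-likelihood (ML) decoders studied in [1], for the multiple-access channel (MAC) and for sparse regression, are governed by $V(S)$ with non-convex $S$. That paper observes that the union bound and Gordon's inequality [2] are incomparable, and gains by combining them. It leaves open the true value of (1), even for its guiding example.

Theorem 1 finds this value with no assumption on the shape of $S$. Theorems 9 and 10 deduce the performance of the two decoders.

Gordon's bound is known to be tight under convexity [3]–[6]. For general sets, Mourtada [7] characterized the related Wills functional up to constant factors. Stojnic [8] introduced an exponential-moment version of Gordon's bound, and later multi-level versions described by stationarity equations. Replica predictions for non-convex decoders appear in [9].

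Our formula is of Parisi type [10], [11]. For non-convex interactions, a one-sided bound is due to Mourrat [12], a critical-point representation to Chen and Mourrat [13], and an exact formula for centered Ising spins to Chen, Issa and Mourrat [14]. The exact results in this line use the product structure of the configuration space. Perceptron-type models on the cube and the sphere are an active subject, and we claim no priority for those two spaces. The contribution here is that $S$ is arbitrary.

Following [12], we add an auxiliary Gaussian field and exchange it gradually for rows of $G$. The obstacle is that the free energy may have kinks as a function of the field. We show that a bounded partition of $S$ removes them, because the field has a strongly log-concave law given the configuration. Conditional log-concavity of this kind also appears in [15]. We borrow the control representation of [16], a covariance estimate from stochastic localization [19], and the projection argument of [20].

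All results are asymptotic, and we give no rate of convergence.

*Notation:* $|\cdot|$ is the Euclidean norm and $h_S(y)=\max_{x\in S}\langle y,x\rangle$. Norms $\|\cdot\|_p$ and integrals without limits refer to $[0,1]$. $B$ is a standard Brownian motion. "W.h.p." means with probability tending to one as $n\to\infty$, uniformly over the dimensions, sets and measures concerned.

## II. EXTREMA OF GAUSSIAN PROCESSES OVER ARBITRARY SETS

### A. Result

For bounded nondecreasing $\zeta:[0,1]\to[0,\infty)$, put
$$\ell(r)\triangleq\Big(1+\int_r^1\zeta\Big)^{-1},\qquad\text{so that }\ \ell'=\zeta\ell^2,\quad \ell(1)=1.$$
For convex Lipschitz $f$, define
$$\mathsf C_\zeta[f]\triangleq\sup_\alpha\mathbb E\Big[f\Big(\int\ell\,dB+\int\ell'\alpha\,dr\Big)-\frac12\int\ell'|\alpha|^2dr\Big], \tag{2}$$
where $\alpha$ ranges over bounded progressively measurable processes. One may restrict to $|\alpha|\le\mathrm{Lip}(f)$.

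If $\zeta=\zeta_j$ on $[r_{j-1},r_j)$ for $j=1,\dots,k$, then (2) is a nest of Chernoff bounds [16]. Namely, $\mathsf C_\zeta[f]=f_0(0)$, where $f_k=f$ and
$$f_{j-1}(y)=\frac1{\zeta_j}\ln\mathbb E\exp\Big(\zeta_jf_j\Big(y+\int_{r_{j-1}}^{r_j}\ell\,dB\Big)\Big). \tag{3}$$
For $\zeta_j=0$ this is a plain expectation. Finally, let
$$\mathcal G_\zeta(S)\triangleq1+\int(\ell-\ell^2)-\frac2n\mathsf C_\zeta[\sqrt n\,h_S],\qquad \mathcal G^\beta(S)\triangleq\sup_{\zeta\le\beta}\mathcal G_\zeta(S). \tag{4}$$

**Theorem 1** (Exact non-convex Gordon theorem). *Fix $L,\varepsilon>0$ and $\beta\ge\max\{1,4L/\varepsilon\}$. There is $J=J(L,\varepsilon,\beta)$ such that every nonempty set $S$ of at most $e^{Ln}$ unit vectors, in any dimension, satisfies the following.*

*(a) $V(S)\ge\mathcal G^\beta(S)-\varepsilon$ w.h.p.*

*(b) $S$ has a deterministic partition into at most $J$ pieces $S_j$ with $V(S_j)\le\mathcal G^\beta(S_j)+\varepsilon$ w.h.p.*

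*(c) If a group of orthogonal maps acts transitively on $S$, one piece suffices.*

*Consequently, w.h.p.,*
$$\Big|V(S)-\max_{\{S_j\}}\min_j\mathcal G^\beta(S_j)\Big|\le\varepsilon,$$
*where the maximum is over partitions into at most $J$ pieces.*

*Remark 1* (The two classical bounds). A constant $\zeta$ gives
$$\mathcal G_\zeta(S)\ge\frac{\ln(1+\zeta)-\frac2n\ln|S|}{\zeta},$$
which is the union bound with Chernoff's inequality. Next let $w=\mathbb Eh_S(B_1)$, and concentrate $\zeta$ near $r=1$ so that $\ell\to a\in(0,1]$ on $[0,1)$. The limiting value is at least $2a(1-w/\sqrt n)-a^2$. Optimizing over $a$ gives Gordon's bound $(1-w/\sqrt n)_+^2$.

*Remark 2* (Infinite sets). If $N=O(n)$, parts (a) and (b) hold for every subset of the sphere, for $\beta$ large enough. Indeed, passing to an $\eta$-net, of size at most $(3/\eta)^N$, changes $V$ (w.h.p.) and every $\mathcal G_\zeta$ by $O(\eta)$. The pieces become unions of Voronoi cells.

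### B. The auxiliary field

A *weighted set* is a nonzero measure $\nu$ with finite support on the unit sphere. Write $|\nu|$ for its mass and $f_\nu(y)=\ln\sum_x\nu(x)e^{\langle y,x\rangle}$. For Lipschitz $\sigma:[0,1]\to\mathbb R$, let $\phi$ solve the Parisi equation
$$\partial_t\phi+\frac n2\sigma(t)^2\big(\Delta\phi+t|\nabla\phi|^2\big)=0,\qquad\phi(1,\cdot)=f_\nu, \tag{5}$$
and put $\Psi_\nu(\sigma)=\phi(0,0)/n$. We use three standard facts; see [16], [17], and [18] for the vector equation.

**(P1)** The solution has bounded spatial derivatives of all positive orders, and $|\nabla\phi|\le1$. With $t_j=j/k$, $a_j=\sqrt{n/k}\,\sigma(t_j)$ and i.i.d. standard Gaussian vectors $g_j$, set
$$F_k=f_\nu\Big(\sum_{j=1}^ka_jg_j\Big),\qquad F_{j-1}=t_j^{-1}\ln\mathbb E_{g_j}e^{t_jF_j}. \tag{6}$$
Then $F_0\to\phi(0,0)$ as $k\to\infty$, and likewise from any starting point $(t,y)$. In particular, $\phi(t,y)$ is increasing in $\nu$ and convex in $\sigma$.

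**(P2)** We have
$$n\Psi_\nu(\sigma)=\sup_\alpha\mathbb E\Big[f_\nu\Big(\sqrt n\int\sigma\,dB+n\int t\sigma^2\alpha\,dt\Big)-\frac n2\int t\sigma^2|\alpha|^2dt\Big].$$
The optimal control is $m_t=\nabla\phi(t,y_t)$, where $y_0=0$ and $dy_t=\sqrt n\,\sigma\,dB_t+nt\sigma^2m_t\,dt$. It satisfies $dm_t=\sqrt n\,\sigma\nabla^2\phi\,dB_t$.

Given the path, draw $X$ with probabilities proportional to $\nu(x)e^{\langle y_1,x\rangle}$. Then $m_t=\mathbb E[X|\mathcal F_t]$ in the Brownian filtration, and Itô's formula gives
$$\nabla^2\phi(t,y_t)=\mathbb E\Big[\mathrm{Cov}(X|\mathcal F_1)+\int_t^1u\,d[m]_u\,\Big|\,\mathcal F_t\Big]\succeq t\,\mathrm{Cov}(X|\mathcal F_t). \tag{7}$$
The *overlap* $q(t)=q_{\nu,\sigma}(t)\triangleq\mathbb E|m_t|^2$ is nondecreasing with values in $[0,1]$. Taking the trace in (7) gives $\mathbb E\Delta\phi(t,y_t)=1-tq(t)-\int_t^1q$.

**(P3)** Linearizing (5) gives the directional derivative
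$$\partial_\tau\Psi_\nu(\sigma)=\int\tau\sigma\,\mathbb E\big[\Delta\phi+t|m_t|^2\big]dt=\int\tau(t)\sigma(t)\Big(1-\int_t^1q\Big)dt. \tag{8}$$
The same formula holds for the process started at any $(t,y)$. If $\sigma>0$ and $\tau=\varphi'/\sigma$ with $\varphi\in C_c^\infty(0,1)$, then (8) equals $-\int\varphi q$.

Fix a large constant $R$. Let $\mathcal L$ consist of the functions with sup norm and Lipschitz constant at most $R$, and let
$$\Sigma=\{\sigma:2\sigma\in\mathcal L,\ \sigma\ge1/R\}.$$
By (8), $\Psi_\nu$ is $R$-Lipschitz on the compact set $\mathcal L$ in sup norm, and
$$0\le\Psi_\nu(\sigma)-\tfrac1n\ln|\nu|\le\tfrac12\|\sigma\|_2^2. \tag{9}$$

We also need to compare solutions. Let $\sigma\in\mathcal L$, let $\tilde\phi$ solve the same equation on $[0,t']$ with $|\nabla\tilde\phi|\le1$, and put $D_u=(\tilde\phi-\phi)(u,y_u)$. By Itô's formula, $dD=dU-\frac u2d[U]$ for a martingale $U$ with $d[U]\le4nR^2du$. Thus $e^{cD}$ has drift $\frac c2(c-u)e^{cD}d[U]$. Taking $c=t$, $c=t'$ and $c=n^{-1/2}$ gives, for $t<t'$,
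$$\tfrac1t\ln\mathbb E[e^{tD_{t'}}|\mathcal F_t]\le D_t\le\tfrac1{t'}\ln\mathbb E[e^{t'D_{t'}}|\mathcal F_t], \tag{10}$$
$$D_0\ge\sqrt n\ln\mathbb Ee^{D_{t'}/\sqrt n}-R^2. \tag{11}$$
At $t=0$ the left side of (10) is $\mathbb ED_{t'}$.

A *piece* of $\nu$ is its restriction to a subset. In a partition into $J$ pieces $\nu_j$, some piece contains $X$ with probability at least $1/J$. For that piece, $e^{D_1}$ is the conditional probability of this event, so $\mathbb Ee^{D_1/\sqrt n}\ge1/J$. Hence (11) gives
$$\Psi_\nu(\sigma)\le\max_j\Psi_{\nu_j}(\sigma)+\frac{\ln J}{\sqrt n}+\frac{R^2}n. \tag{12}$$

### C. Removing kinks

Call $\nu$ *$\delta$-regular* if, whenever $\sigma\pm\tau\in\mathcal L$,
$$\Psi_\nu(\sigma+\tau)+\Psi_\nu(\sigma-\tau)-2\Psi_\nu(\sigma)\le\|\tau\|_2^2+\delta. \tag{13}$$

**Lemma 2** (Splitting). *For any $\nu,\sigma,\tau$ and $c\in\mathbb R$, there is a partition $\nu=\nu_++\nu_-$ with*
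$$\Psi_{\nu_\pm}(\sigma\pm\tau)\le\Psi_\nu(\sigma)\pm c+\tfrac12\|\tau\|_2^2,$$
*where an empty piece has $\Psi=-\infty$. If $\nu$ is invariant under an orthogonal group acting transitively on its support, one piece is empty.*

*Proof.* There are finitely many partitions, so it suffices to treat (6) and let $k\to\infty$ along a subsequence. Let $Q$ be the law of $(g_1,\dots,g_k,x)$ with density
$$e^{\sum_ja_j\langle g_j,x\rangle-F_k}\prod_{j=1}^ke^{t_j(F_j-F_{j-1})}=\exp\Big(\sum_{j=1}^ka_j\langle g_j,x\rangle-\frac1k\sum_{j=0}^{k-1}F_j\Big)$$
with respect to the product of Gaussian measure and $\nu$. By Hölder's inequality, each $F_j$ is convex in $g$. So, given $x$, the vector $g$ has a log-concave density with respect to Gaussian measure, and so does every exponential tilt of its law.

Put $b_j=\sqrt{n/k}\,\tau(t_j)$, $\xi=\sum_jb_j\langle g_j,x\rangle$ and $\bar\xi(x)=\mathbb E_Q[\xi|x]$. By the Brascamp–Lieb inequality [21], each of these tilts has covariance at most the identity. Therefore
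$$\mathbb E_Q[e^{\pm\xi}|x]\le\exp\Big(\pm\bar\xi(x)+\frac12\sum_jb_j^2\Big).$$
Let $A_+=\{\bar\xi\le nc\}$ and let $A_-$ be its complement. Let $F_j^\pm$ be the recursion (6) for $\nu|_{A_\pm}$ and $\sigma\pm\tau$. Then
$$F_k^\pm-F_k=\ln\mathbb E_Q[1_{A_\pm}e^{\pm\xi}|g].$$
Since $t_j\le1$, Jensen's inequality gives
$$F^\pm_{j-1}-F_{j-1}=\tfrac1{t_j}\ln\mathbb E_Q\big[e^{t_j(F_j^\pm-F_j)}\big|g_{<j}\big]\le\ln\mathbb E_Q\big[e^{F_j^\pm-F_j}\big|g_{<j}\big].$$
Iterating,
$$F_0^\pm-F_0\le\ln\mathbb E_Q[1_{A_\pm}e^{\pm\xi}]\le\pm nc+\frac12\sum_jb_j^2.$$
In the transitive case $\bar\xi$ is constant. ∎

**Lemma 3** (Regularity). *For $\delta,L>0$ there is $J=J(\delta,L,R)$ such that every $\nu$ has a partition into at most $J$ pieces, each of which is $\delta$-regular or has mass less than $e^{-Ln}|\nu|$. In the transitive case $\nu$ is $0$-regular.*

*Proof.* Suppose (13) fails at $\sigma,\tau$. Apply Lemma 2 with $2c=\Psi_\nu(\sigma+\tau)-\Psi_\nu(\sigma-\tau)$ to get
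$$\Psi_{\nu_\pm}(\sigma\pm\tau)<\Psi_\nu(\sigma\pm\tau)-\delta/2.$$
Neither piece can equal $\nu$. With $\delta=0$, this proves the last claim.

For $\delta>0$, fix a finite $\delta/(8R)$-net $\mathcal N$ of $\mathcal L$. Passing from $\nu$ to either piece lowers $\sum_{\sigma\in\mathcal N}\Psi(\sigma)$ by at least $\delta/4$. Keep splitting the irregular pieces. By (9), a piece $\nu'$ at depth $d$ satisfies
$$\frac1n\ln\frac{|\nu'|}{|\nu|}\le\frac{R^2}2-\frac{d\delta}{4|\mathcal N|}.$$
Stop at a depth where the right side is below $-L$. ∎

From now on, $\omega(\delta)$ denotes a quantity that tends to zero with $\delta$ and does not depend on $n$, $N$ or $\nu$.

**Lemma 4** (Stability). *Let $\nu$ be $\delta$-regular and $|\Psi_{\nu'}-\Psi_\nu|\le\delta$ on $\mathcal L$. If $\sigma,\sigma'\in\Sigma$ and $\|\sigma-\sigma'\|_\infty\le\delta$, then $\|q_{\nu',\sigma'}-q_{\nu,\sigma}\|_1\le\omega(\delta)$.*

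*Proof.* Fix $\varphi\in C_c^\infty(0,1)$ and take $\tau=\pm\varphi'/\sigma$, $\lambda=\sqrt\delta$. For small $\delta$, convexity and (13) give
$$\begin{aligned}\lambda\,\partial_\tau\Psi_{\nu'}(\sigma')&\le\Psi_{\nu'}(\sigma'+\lambda\tau)-\Psi_{\nu'}(\sigma')\\&\le\Psi_\nu(\sigma)-\Psi_\nu(\sigma-\lambda\tau)+C_\varphi\delta\le\lambda\,\partial_\tau\Psi_\nu(\sigma)+C_\varphi\delta.\end{aligned}$$
By (8), $\int\varphi\,(q_{\nu',\sigma'}-q_{\nu,\sigma})=O_\varphi(\sqrt\delta)$. For bounded monotone functions, weak convergence implies $L^1$ convergence by Helly's theorem. ∎

### D. Adding rows

Adding a Gaussian row $g$ replaces $\nu$ by $\nu^g(x)=e^{-\beta\langle g,x\rangle^2/2}\nu(x)$. For nondecreasing $q:[0,1]\to[0,1]$, define
$$\zeta_q(r)=\beta\,\mathrm{Leb}\{t:q(t)\le r\},\qquad \Lambda_q(r)=1+\int_r^1\zeta_q=1+\beta\int\big(1-\max\{r,q(t)\}\big)dt,$$
$$\ell_q=1/\Lambda_q,\qquad\Phi(q)=-\frac\beta2\int\ell_q.$$
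Since $\Lambda_q(r)$ is concave in $q$, so is $\Phi$. It is also $\beta^2/2$-Lipschitz in $L^1$.

**Lemma 5** (One row). *If $\nu$ is $\delta$-regular, $n\ge1/\delta$ and $\sigma\in\Sigma$, then*
$$\big|n\,\mathbb E_g[\Psi_{\nu^g}(\sigma)-\Psi_\nu(\sigma)]-\Phi(q_{\nu,\sigma})\big|\le\omega(\delta).$$

*Proof.* Consider any sequence of instances with $\delta\to0$. It suffices to prove convergence along a subsequence, so assume that the overlaps converge pointwise to some $q$.

*Step 1: the covariance is small.* By (P2),
$$1\ge\mathbb E|m_1-m_0|^2\ge\frac n{R^2}\int t^2\,\mathbb E\|\mathrm{Cov}(X|\mathcal F_t)\|_F^2\,dt.$$
Along a subsequence, $\mathbb E\|\mathrm{Cov}(X|\mathcal F_t)\|_F^2\to0$ for almost every $t$.

*Step 2: $|m_t|^2$ concentrates.* Let $t\in(0,1)$ be a continuity point of $q$, and let $\varphi$ be a smooth probability density supported in $(t,t+\eta)$. Put $\tau=\varphi'/\sigma$ and
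$$\xi=\int\varphi(u)\,\mathbb E[|m_u|^2|\mathcal F_t]\,du.$$
Let $\phi^\pm$ be the solutions for $\sigma\pm\lambda\tau$, with $\lambda>0$ small and fixed. They solve (5) on $[0,t]$. By convexity and (P3), $(\phi^\pm-\phi)(t,y_t)\ge\mp\lambda n\xi$.

Add the two instances of (11) and use (13). With $\xi'$ an independent copy of $\xi$,
$$n^{-1/2}\ln\mathbb Ee^{\lambda\sqrt n(\xi-\xi')}\le\lambda^2\|\tau\|_2^2+\delta+2R^2/n.$$
As $\lambda$ is arbitrarily small and $0\le\xi\le1$, we get $\mathrm{Var}\,\xi\to0$. Also $\xi\ge|m_t|^2$ and $\limsup\mathbb E(\xi-|m_t|^2)\le q(t+\eta)-q(t)$. Letting $\eta\to0$ shows that $|m_t|^2\to q(t)$ in probability.

*Step 3: the increments look Gaussian.* Choose $0=t_0<t_1<\dots<t_k<t_{k+1}=1$ such that Steps 1 and 2 apply at $t_1,\dots,t_k$. Put $x_j=m_{t_j}$ and $q_j=q(t_j)$ for $1\le j\le k$. Put also $x_{k+1}=X$, $q_{k+1}=1$, $q_0=0$ and $z_j=\langle g,x_j\rangle$.

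Let $I,I'$ be copies of $x_{j+1}-x_j$ that are conditionally independent given $\mathcal F_{t_j}$. Their conditional covariance is at most $\mathrm{Cov}(X|\mathcal F_{t_j})$. By Steps 1 and 2, the Gram matrix of $(x_j,I,I')$ tends in probability to
$$\mathrm{diag}(q_j,\ q_{j+1}-q_j,\ q_{j+1}-q_j).$$
For bounded continuous $F$ and $1\le j\le k$, expanding the square now gives
$$\mathbb E[F(z_{j+1})|\mathcal F_{t_j},g]-(P_{q_{j+1}-q_j}F)(z_j)\to0\quad\text{in }L^2, \tag{14}$$
where $P_d$ is convolution with $\mathcal N(0,d)$.

*Step 4: backward induction.* Let $D$ compare the solutions for $\nu^g$ and $\nu$, so that $D_1=\ln\mathbb E[e^{-\beta z_{k+1}^2/2}|\mathcal F_1,g]$. By (10) and Jensen's inequality,
$$-\tfrac\beta2\mathbb E[\langle g,X\rangle^2|\mathcal F_t,g]\le D_t\le0. \tag{15}$$
Jensen's inequality also shows that (10) holds on the last interval with $D_1$ replaced by $-\beta z_{k+1}^2/2$.

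Define $\zeta^-=\beta t_j$ and $\zeta^+=\beta t_{j+1}$ on $[q_j,q_{j+1})$. With $\ell^\pm$ the corresponding functions, put
$$F_j^\pm(z)=-\frac\beta2\Big(\ell^\pm(q_j)z^2+\int_{q_j}^1\ell^\pm\Big).$$
A Gaussian integral gives $F_j^\pm=c^{-1}\ln P_{q_{j+1}-q_j}e^{cF_{j+1}^\pm}$, where $c=t_j$ for the minus sign and $c=t_{j+1}$ for the plus sign. All these exponentials are at most one, and the $z_j$ are tight. So (10) and (14) yield, for $j=k,\dots,1$,
$$F_j^-(z_j)-o_P(1)\le D_{t_j}\le F_j^+(z_j)+o_P(1).$$
On the first interval, averaging also over $g$ gives
$$\mathbb ED_{t_1}\le\mathbb ED_0\le t_1^{-1}\ln\mathbb Ee^{t_1D_{t_1}}.$$
By (15), $D_{t_1}$ is bounded in $L^2$. Hence every limit point of $\mathbb ED_0$ lies between $-\frac\beta2\int\ell^-$ and $-\frac\beta2\int\ell^+$. Since $\zeta^-\le\zeta_q\le\zeta^+$, both bounds tend to $\Phi(q)$ as the mesh tends to zero. ∎

**Lemma 6** (A block of rows). *Let $\nu$ be $\delta$-regular, and obtain $\nu^+$ by adding $\delta n+O(1)$ independent rows. W.h.p., for all $\sigma\in\Sigma$,*
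$$|\Psi_{\nu^+}(\sigma)-\Psi_\nu(\sigma)-\delta\,\Phi(q_{\nu,\sigma})|\le\delta\,\omega(\delta).$$

*Proof.* By (15), which holds for all $\sigma\in\mathcal L$, each row changes $n\Psi(\sigma)$ by a nonpositive amount with conditional second moment at most $\beta^2$. Fix a finite $\delta^2$-net of $\mathcal L$ that contains such a net of $\Sigma$. By Chebyshev's inequality, w.h.p. the total change at each net point is within $\delta^2n$ of the sum of the conditional means.

On this event, every intermediate measure $\nu_i$ satisfies $0\le\Psi_\nu-\Psi_{\nu_i}\le C\delta$ on $\mathcal L$, so it is $C'\delta$-regular. By Lemmas 4 and 5, at a net point in $\Sigma$ within $\delta^2$ of $\sigma$, each conditional mean is within $\omega(\delta)$ of $\Phi(q_{\nu,\sigma})$. Summing and using the Lipschitz bound completes the proof. ∎

### E. Exchanging the field for rows

Let $\mathcal K$ be the set of functions $\ell$ for which $\zeta/\beta$ is a smooth increasing diffeomorphism of $[0,1]$. Equivalently, $\ell$ is smooth and positive, with
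$$\ell(1)=1,\qquad\ell'(0)=0,\qquad\ell'(1)=\beta,\qquad\ell''>2\ell'^2/\ell.$$
The set $\mathcal K$ is convex because $(a,b)\mapsto b^2/a$ is convex for $a>0$. For $\ell\in\mathcal K$, let $\rho=(\zeta/\beta)^{-1}$, so that $\ell=\ell_\rho$. Define
$$\sigma_\ell(t)=\beta\,\ell(\rho(t))\sqrt{\rho'(t)},\qquad \mathcal P_s(\nu,\ell)=\Psi_\nu(\sqrt s\,\sigma_\ell)-\frac{\beta s}2\Big(1+\int(\ell-\ell^2)\Big).$$
The parameter $s$ will be the fraction of rows not yet added. The time change $r=\rho(t)$ in (P2) gives
$$n\Psi_\nu(\sqrt s\,\sigma_\ell)=\sup_\alpha\mathbb E\Big[f_\nu\Big(\beta\sqrt{ns}\int\ell\,dB+\beta ns\int\ell'\alpha\,dr\Big)-\frac{\beta ns}2\int\ell'|\alpha|^2dr\Big]. \tag{16}$$

**Lemma 7** (Properties of $\mathcal P$). *Let $s>0$, $\ell\in\mathcal K$ and $q=q_{\nu,\sqrt s\sigma_\ell}$.*

*(i) $\mathcal P_s(\nu,\ell)-\frac{\beta s}2\|\ell\|_2^2$ is convex in $\ell$.*

*(ii) $\partial_s\mathcal P_s=\Phi(q)+\mathrm{gap}(q,\rho)$, where the gap is continuous in $(q,\rho)$ for the $L^1$ norm and $0\le\mathrm{gap}(q,\rho)\le\beta^2\|q-\rho\|_1$.*

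*(iii) For $\ell_1\in\mathcal K$, the derivative of $\mathcal P_s$ in the direction $\ell_1-\ell$ is at most*
$$\beta s\big(2\beta\|\ell_1'-\ell_q'\|_1-\|\ell_q-\ell\|_2^2\big).$$

*Proof.* (i) For each fixed $\alpha$, the expectation in (16) is convex in $\ell$.

(ii) Put $p(t)=\int_0^t\sigma_\ell^2=\beta^2\int_0^{\rho(t)}\ell^2$. At $r=\rho(t)$ we have $\beta(1-\int_t^1\rho)=1/\ell-1+r\zeta$. Hence
$$\frac12\int\sigma_\ell^2\Big(1-\int_t^1\rho\Big)dt=\frac\beta2\int(\ell-\ell^2+r\ell')\,dr=\frac\beta2\Big(1-\int\ell^2\Big).$$
By (8), it follows that
$$\partial_s\mathcal P_s=\Phi(\rho)-\frac12\int p\,(q-\rho).$$
The right side is the tangent at $\rho$ of the concave functional $\Phi$. The claims follow from concavity, the bound $p\le\beta^2$ and the Lipschitz bound on $\Phi$.

(iii) Write $\hat q(r)=q(\zeta(r)/\beta)$, $d=\hat q-r$ and $\hat\Lambda=\Lambda_q(\hat q)$. By (P2), $\hat\Lambda=1+\beta\,\mathbb E\Delta\phi$. Differentiate (16) in a direction $u$ with $u(1)=0$, holding the optimal control fixed. The derivative of $\mathcal P_s$ is $\beta s\,\mathcal D(u)$, where
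$$\mathcal D(u)=\int\Big(u\ell\hat\Lambda+\frac12u'\hat q-\frac12u\Big)=\int\Big(u(\ell\hat\Lambda-1)+\frac12u'd\Big).$$
Since $1\le\hat\Lambda\le1+\beta$, we have $|\mathcal D(u)|\le2\beta\|u'\|_1$.

The concave function $\Lambda_q$ has supergradient $-\zeta_q(r)$ at $r$ and supergradient $-\zeta(r)$ at $\hat q(r)$. Thus
$$\zeta_q\,d\le\Lambda_q-\hat\Lambda\le\zeta\,d.$$
For $u=\ell_q-\ell$, this gives
$$u'd=(\zeta_q\ell_q^2-\zeta\ell^2)\,d\le(\Lambda_q-\hat\Lambda)(\ell_q^2-\ell^2).$$
Substituting, and using $1=\ell_q\Lambda_q$,
$$\mathcal D(\ell_q-\ell)\le-\frac12\int(\ell_q-\ell)^2(\Lambda_q+\hat\Lambda)\le-\|\ell_q-\ell\|_2^2.$$
Adding $\mathcal D(\ell_1-\ell_q)$ proves (iii). ∎

*Proof of Theorem 1.* Let $\nu_0$ be the counting measure on a set of at most $e^{Ln}$ unit vectors. Let $\mathcal Z$ be its mass after all $n$ rows are added. Comparing sums with maxima, in $\mathcal Z$ and in (16), gives for this set
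$$\tfrac1n\ln\mathcal Z+\tfrac\beta2V\in[0,L],\qquad\mathcal P_1(\nu_0,\ell)+\tfrac\beta2\mathcal G_\zeta\in[0,L]. \tag{17}$$

*Choice of constants.* For the distance $\|\ell'-\ell_1'\|_1$, the family of all $\ell$ with $\zeta\le\beta$ is compact, and $\mathcal K$ is dense in it. By (2) and $\mathbb Eh_S(B_1)\le\sqrt{2Ln}$, the functional $\mathcal G_\zeta$ is $C(L)$-Lipschitz for this distance.

Fix small $\eta,s_0>0$. Let $\Theta\subset\mathcal K$ be the convex hull of a finite $\eta$-net of the family. Let $\Theta^+\subset\mathcal K$ be a compact convex neighborhood of $\Theta$ in its affine hull. On this finite-dimensional set, $\ell\mapsto\sigma_\ell$ is smooth. Choose $R$ so that $\sqrt s\,\sigma_\ell\in\Sigma$ for $s\in[s_0,1]$ and $\ell\in\Theta^+$. Then choose a small $\delta$ dividing $1-s_0$, and finally let $n\to\infty$.

We lower $s$ from $1$ to $s_0$ in steps of $\delta$, adding a block of rows at each step. Suppose $\nu$ is $\delta^2$-regular and $\ell^*\in\Theta$. Let $q,\rho$ correspond to $(\nu,s,\ell^*)$. Lemmas 4, 6 and 7(ii) give, w.h.p.,
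$$\big|\mathcal P_{s-\delta}(\nu^+,\ell)-\mathcal P_s(\nu,\ell)+\delta\,\mathrm{gap}(q,\rho)\big|\le\delta\,\omega(\delta) \tag{18}$$
for all $\ell\in\Theta^+$ with $\|\ell-\ell^*\|_2\le\sqrt\delta$.

At the end, (9) gives $|\mathcal P_{s_0}(\nu,\ell)-\frac1n\ln|\nu||\le2\beta^2s_0$. By Jensen's inequality, the remaining rows lower $\frac1n\ln|\nu|$ by at most $\beta s_0$ w.h.p.

*Part (a).* Fix $\ell\in\Theta$. At each step, partition the current measure by Lemma 3 with parameters $(\delta^2,R^2)$. On regular pieces, (18) and $\mathrm{gap}\ge0$ show that $\mathcal P$ increases by at most $\delta\,\omega(\delta)$. By (9), the other pieces start at least $R^2/2$ below the whole measure, and they increase by $O(\delta)$. Recombining with (12),
$$\mathcal P_{s-\delta}(\nu^+,\ell)\le\mathcal P_s(\nu,\ell)+\delta\,\omega(\delta).$$
Summing over the steps gives, w.h.p.,
$$\tfrac1n\ln\mathcal Z\le\mathcal P_1(\nu_0,\ell)+\omega(\delta)+2\beta^2s_0.$$
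Take the best $\ell$ in the net. Part (a) follows from (17) and $2L/\beta\le\varepsilon/2$, once $\eta,s_0,\delta$ are small.

*Parts (b) and (c).* Apply Lemma 3 with parameters $(\delta^2,L)$ to the counting measure on $S$. A nonempty piece has mass at least one, so every piece is $\delta^2$-regular. In the transitive case no partition is needed. We may therefore assume that $\nu_0$ is $\delta^2$-regular.

We maintain a $\delta^2$-regular piece $\nu$ of the current measure. Let $\ell^*$ minimize $H=\mathcal P_s(\nu,\cdot)$ over $\Theta$. Apply Lemma 7(iii) with $\ell_1$ a net point within $\eta$ of $\ell_q$. Optimality gives
$$\|\ell_q-\ell^*\|_2^2\le2\beta\eta.$$
The map $q\mapsto\ell_q$ is continuous and injective on the $L^1$-compact set of nondecreasing functions, so its inverse is uniformly continuous. Hence $\mathrm{gap}(q,\rho)\le\omega_\beta(\eta)$, where $\omega_\beta(\eta)\to0$ as $\eta\to0$ and the function $\omega_\beta$ depends only on $\beta$.

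Add a block of rows. By Lemma 3, (9) and (12), $\nu^+$ has a $\delta^2$-regular piece $\nu'$ with
$$\mathcal P_{s-\delta}(\nu',\ell^*)\ge\mathcal P_{s-\delta}(\nu^+,\ell^*)-\delta^2.$$
We claim that this piece also retains the minimum over $\Theta$. Put $\tilde H=\mathcal P_{s-\delta}(\nu',\cdot)+\delta\,\mathrm{gap}(q,\rho)$. By (18), for some $\kappa=\delta\,\omega(\delta)$ in $[\delta^2,\delta]$,
$$\tilde H(\ell^*)\ge H(\ell^*)-\kappa,\qquad\tilde H\le H+\kappa\ \text{ within distance }\sqrt\delta\text{ of }\ell^*.$$

Let $\ell\in\Theta\setminus\{\ell^*\}$, $e=(\ell-\ell^*)/\|\ell-\ell^*\|_2$ and $\lambda=\sqrt\kappa$. Regularity of $\nu$ and smoothness of $\ell\mapsto\sigma_\ell$ give
$$H(\ell^*+\lambda e)+H(\ell^*-\lambda e)\le2H(\ell^*)+C\kappa.$$
Optimality and convexity give $H(\ell^*+\lambda e)\ge H(\ell^*)$. It follows that
$$\tilde H(\ell^*-\lambda e)\le\tilde H(\ell^*)+(C+2)\kappa.$$
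By convexity, the derivative of $\tilde H$ at $\ell^*$ in direction $e$ is at least $-(C+2)\sqrt\kappa$. Lemma 7(i) now yields
$$\tilde H(\ell)\ge\tilde H(\ell^*)-(C+2)\sqrt\kappa\,\|\ell-\ell^*\|_2+\frac{\beta s_0}2\|\ell-\ell^*\|_2^2\ge H(\ell^*)-C'\kappa.$$
The constants $C,C'$ do not depend on $\delta$, $n$ or $\nu$. Thus
$$\min_\Theta\mathcal P_{s-\delta}(\nu',\cdot)\ge\min_\Theta\mathcal P_s(\nu,\cdot)-\delta\big(\omega_\beta(\eta)+\omega(\delta)\big).$$

Continue with $\nu'$, which is independent of the rows still to come. Passing to pieces only reduces mass, so w.h.p.
$$\tfrac1n\ln\mathcal Z\ge\min_\Theta\mathcal P_1(\nu_0,\cdot)-\omega_\beta(\eta)-\omega(\delta)-3\beta^2s_0.$$
With (17), this proves (b) and (c). The final assertion follows from (a), (b) and $V(S)=\min_jV(S_j)$. ∎

### F. Sparse product sets

For finite $\mathcal A\subset\mathbb R^d\setminus\{0\}$, let $S_{K,T}(\mathcal A)$ be the set of vectors in $(\mathcal A\cup\{0\})^K$ with exactly $T$ nonzero blocks. Define
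$$\gamma_\zeta(\mathcal A,\theta)\triangleq\inf_{\lambda\in\mathbb R}\big\{\lambda\theta+\mathsf C_\zeta[(h_{\mathcal A}-\lambda)_+]\big\}. \tag{19}$$
For $\zeta=0$ and $\mathcal A=\{1\}$, this is the function $\gamma(\theta)$ of [1].

**Lemma 8** (Single-letter form). *If $K\to\infty$ and $T/K\to\theta\in(0,1)$, then $K^{-1}\mathsf C_\zeta[h_{S_{K,T}(\mathcal A)}]\to\gamma_\zeta(\mathcal A,\theta)$.*

*Proof.* By (3) and continuity in $\zeta$, the functional $\mathsf C_\zeta$ is additive over functions of disjoint coordinates. The upper bound follows from
$$h_{S_{K,T}(\mathcal A)}(y)\le\lambda T+\sum_{i=1}^K(h_{\mathcal A}(y_i)-\lambda)_+.$$

For the lower bound, consider one block, with a control $\alpha$ and an event $E$. Call $\mathbb P(E)$ the frequency of this pair. Its payoff is $\mathbb E[1_Eh_{\mathcal A}(y)-\frac12\int\ell'|\alpha|^2]$, where $y$ is the endpoint in (2). Then $\mathsf C_\zeta[(h_{\mathcal A}-\lambda)_+]$ is the supremum of payoff minus $\lambda$ times frequency.

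By Legendre duality, (19) is approached by mixtures of two pairs with mean frequency $\theta$. Use these pairs independently on the corresponding fractions of the blocks, and select the blocks where $E$ occurs. The number selected differs from $T$ by $o(K)$ in mean. By Cauchy–Schwarz, correcting it costs $o(K)$. ∎

## III. MULTIPLE-ACCESS CHANNEL

### A. Problem formulation

In the model of [22], [1], $K=\mu n$ users each send one of $M\ge2$ messages. With Gaussian codebooks of mean energy $b^2$, the output is
$$Y=\tfrac b{\sqrt n}Gx_0+Z,\qquad Z\sim\mathcal N(0,I_n),$$
where $x_0\in\{e_1,\dots,e_M\}^K$. The ML decoder minimizes $|Y-\frac b{\sqrt n}Gx|$ over this set. Let $\hat\theta_n$ be the fraction of users it gets wrong, so that its per-user error probability is $\mathbb E\hat\theta_n$.

By symmetry, assume that every user sends $e_1$. The error patterns with $T$ wrong users form $\mathcal W_T=S_{K,T}(\mathcal A_M)$, where $\mathcal A_M=\{e_1-e_j:2\le j\le M\}$. Put
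$$\mathcal R_n(T)=\frac1n\min_{w\in\mathcal W_T}\Big|\tfrac b{\sqrt n}Gw+Z\Big|^2.$$

### B. Exact performance of the ML decoder

**Theorem 9** (Exact-MAC). *Fix $M$ and $\mu,b>0$. For $\theta\in(0,1)$, let $v=1+2b^2\mu\theta$ and*
$$\mathcal R(\theta)=\sup_\zeta\Big\{v-1+\ell(0)+v\int(\ell-\ell^2)-2\mu v\,\gamma_\zeta\Big(\tfrac b{\sqrt v}\mathcal A_M,\theta\Big)\Big\}, \tag{20}$$
*where the supremum is over bounded nondecreasing $\zeta\ge0$. Then $\mathcal R$ extends continuously to $[0,1]$ and, in probability,*
$$\max_T|\mathcal R_n(T)-\mathcal R(T/K)|\to0,\qquad\mathrm{dist}\big(\hat\theta_n,\operatorname{argmin}\mathcal R\big)\to0.$$
*If the minimizer is unique, it is the limiting per-user error probability.*

*Proof.* Let $T/K\to\theta\in(0,1)$ and $v_n=1+2b^2T/n$. Treat $Z$ as an extra column of $G$. Then $\mathcal R_n(T)=v_nV(S)$ for
$$S=\big\{v_n^{-1/2}(bw/\sqrt n,\ 1):w\in\mathcal W_T\big\}.$$
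This set has at most $M^K$ points. Permutations of the users and of their wrong messages act transitively on it, so Theorem 1(c) applies.

A linear function satisfies $\mathsf C_\zeta[cy]=\frac{c^2}2(1-\ell(0))$. By additivity and Lemma 8,
$$\frac1n\mathsf C_\zeta[\sqrt n\,h_S]\to\frac{1-\ell(0)}{2v}+\mu\,\gamma_\zeta\Big(\tfrac b{\sqrt v}\mathcal A_M,\theta\Big).$$
Here $v_n$ may be replaced by $v$ because $\mathsf C_\zeta[cf]$ is convex in $c$, so the convergence is locally uniform in the scale. It is also uniform over $\zeta\le\beta$, by the Lipschitz bound on $\mathcal G_\zeta$. Letting $\beta\to\infty$ in Theorem 1 gives $\mathcal R_n(T)\to\mathcal R(\theta)$.

Each point of $\mathcal W_T$ is within $\sqrt{2|T-T'|}$ of $\mathcal W_{T'}$, and $\|G\|_{\rm op}=O(\sqrt n)$ w.h.p. Therefore
$$\big|\mathcal R_n(T)^{1/2}-\mathcal R_n(T')^{1/2}\big|\le C\sqrt{|T-T'|/K}.$$
This gives continuity and uniform convergence. Finally, $K\hat\theta_n$ minimizes $\mathcal R_n$. ∎

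### C. Discussion

*a) Comparison with [1]:* The argument there bounds the probability that some pattern with $\theta K$ errors fits the output at least as well as the truth. By Theorem 9, this probability tends to zero if $\mathcal R(\theta)>1$ and to one if $\mathcal R(\theta)<1$. Thus (20) gives the sharpest form of that argument. Error probability $\epsilon$ is already reached under a weaker condition, namely that every minimizer of $\mathcal R$ is below $\epsilon$.

*b) Other decoders:* Joint ML decoding does not minimize the per-user error. Theorem 9 characterizes this decoder, and we do not claim that it improves the spatially coupled achievability bounds of [23], [24].

## IV. SPARSE LINEAR REGRESSION

Keep the same observation model, but let $x_0$ be any $K$-sparse vector in $\{0,1\}^{MK}$. The ML estimator minimizes the residual over all such vectors. Let $\hat\theta_n$ be its false-discovery proportion, which equals its proportion of missed detections.

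### A. Result

**Theorem 10** (Exact-Regression). *The conclusions of Theorem 9 hold for this estimator, with $\mathcal W_T$ the set of error patterns having $T$ false discoveries, and with the $\gamma_\zeta$ term in (20) replaced by*
$$\gamma_\zeta\Big(\big\{\tfrac b{\sqrt v}\big\},\theta\Big)+(M-1)\,\gamma_\zeta\Big(\big\{\tfrac b{\sqrt v}\big\},\frac\theta{M-1}\Big).$$

*Proof.* Here $\mathcal W_T=S_{K,T}(\{1\})\times S_{(M-1)K,T}(\{-1\})$. It has at most $2^{MK}$ points, and coordinate permutations act transitively on it. The functional $\mathsf C_\zeta$ is additive over the two factors and invariant under $y\mapsto-y$. Apply Lemma 8 to each factor. The rest of the proof of Theorem 9 is unchanged. ∎

*Remark 3* (The guiding problem of [1]). Let $u\in\mathbb R^n$ satisfy $|u|^2/n\to c^2$, let $T/K\to\theta\in(0,1)$, and put $v=c^2+\mu\theta$. By rotation invariance we may replace $u$ by $cZ$. The same proof shows that $\frac1n\min_{x\in S_{K,T}(\{1\})}|Gx/\sqrt n+u|^2$ converges in probability to
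$$\sup_\zeta\Big\{v+v\int(\ell-\ell^2)-c^2(1-\ell(0))-2\mu v\,\gamma_\zeta(\{v^{-1/2}\},\theta)\Big\}.$$
Up to normalization, this is the quantity that Lemmas 1 and 2 of [1] bound from below.

### B. Relation to replica predictions

The replica-symmetric formula proved in [25] concerns Bayes-optimal estimation. For the ML estimator, the replica method allows symmetry breaking [9], and the steps of $\zeta$ play the role of its levels. Theorem 10 needs no assumption on their number. For every $M$ it involves only scalar recursions (3), and each choice of $\zeta$ gives a rigorous lower bound on the limiting residual.
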